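\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\kmeans}{$k$-\textsc{means}\xspace}
\newcommand{\kmed}{$k$-\textsc{median}\xspace}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Deterministic $(3+\epsilon)$-Approximation for Euclidean \kmeans\\ in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Euclidean \kmeans when both $k$ and the dimension are part of the input. Friggstad, Khodamoradi, and Salavatipour showed that a small amount of perturbation stability makes the discrete problem exactly solvable in fixed dimension. They also showed that in high dimension it does not even yield a PTAS, unless $\mathrm{NP}=\mathrm{RP}$. We ask what can be guaranteed in the high-dimensional case.

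For every fixed $\eps>0$ we give a deterministic polynomial-time $(3+\eps)$-approximation. It applies to both discrete and continuous Euclidean \kmeans and assumes nothing about the instance. The best ratio we know of in earlier work is $11/3+\eps$, achieved by a randomized algorithm.

The algorithm rounds the standard linear program by opening candidate centres and discarding others, as in recent work on iterative rounding. The main new ingredient is the rule that decides which candidates may replace a discarded one. We choose the replacements by a convex quadratic program that penalizes both their distance from the discarded candidate and the displacement of their centroid. The squared lengths along a rerouting path then add up, on average, as if its steps were orthogonal. The rounding opens a constant number of extra centres, which we remove by a stability argument. The proofs are short and need no numerical computation.
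\end{abstract}

\section{Introduction}

Euclidean \kmeans is among the most heavily used formulations of clustering, and there is a wide gap between how well it is solved in practice and what can be proved. One response is to restrict attention to instances with a pronounced optimum, following Bilu and Linial \cite{BL12} and Awasthi, Blum, and Sheffet \cite{ABS12}. Friggstad, Khodamoradi, and Salavatipour \cite{FKS19} showed that the success of this approach depends on the dimension. In fixed dimension, $(1+\eps)$-stable instances can be solved exactly for every fixed $\eps>0$. In unbounded dimension, there is an $\eps_0>0$ for which $(1+\eps_0)$-stable instances have no PTAS unless $\mathrm{NP}=\mathrm{RP}$.

So on high-dimensional data some constant factor must be lost, even under mild stability. The question is how small this factor can be. We show that it can be brought arbitrarily close to $3$ on all instances.

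An instance of \emph{discrete} Euclidean \kmeans consists of a multiset $\cX$ of data points, a set $\cC$ of candidate centres, both in $\RR^d$ with rational coordinates, and an integer $k\ge 1$. Write $c(i,j)=\|i-j\|^2$ and $c(S,j)=\min_{i\in S}c(i,j)$. The goal is to find $S\subseteq\cC$ with $|S|\le k$ minimizing
\[ \cost(S)=\sum_{j\in\cX}c(S,j). \]
We denote the minimum by $\OPT_k$. In the \emph{continuous} problem, every point of $\RR^d$ is a candidate. The standard relaxation of the discrete problem is
\begin{equation}\label{eq:lp}
\min\ \sum_{j\in\cX}\sum_{i\in\cC}x_{ij}\,c(i,j)
\quad\text{s.t.}\quad
\sum_{i\in\cC}x_{ij}=1\ \ \forall j,\qquad \sum_{i\in\cC}y_i\le k,\qquad 0\le x_{ij}\le y_i\le 1\ \ \forall i,j.
\end{equation}
Its value is denoted by $\LP_k$, so $\LP_k\le\OPT_k$.

\subsection{Previous work}

Kanungo et al.\ \cite{KMNPSW04} obtained a ratio of $9+\eps$ by local search. Primal-dual algorithms lowered this to $6.357$ \cite{ANSW17}, then to about $6.13$ \cite{GORSV22}, and then to $5.912$ \cite{CEMN22}. A greedy algorithm of Charikar et al.\ \cite{CCGGLW25} reached $3+2\sqrt2+\eps$. Byrka, Guo, Hu, Li, Wan, and Wang \cite{BGHLWW26} introduced an iterative randomized rounding of \eqref{eq:lp} and obtained $4+\eps$. Anand et al.\ \cite{ACCGGLSW26} obtained $3+\ln 2+\eps$ by spectral dual fitting. The best published ratio we are aware of is $11/3+\eps$, which is the case $p=2$ of \cite[Theorem 1.4]{BGHLSVWW26}.

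For \kmed in general metrics, a recent preprint \cite{OAI26} attains the optimal ratio $1+2/e+\eps$. For \kmeans, no algorithm that works in general metrics can beat $1+8/e\approx 3.94$ unless $\mathrm{P}=\mathrm{NP}$ (see \cite{CKL22}). A ratio near $3$ must therefore use Euclidean geometry.

Euclidean \kmeans is APX-hard \cite{ACKS15}. Cohen-Addad, Karthik, and Lee \cite{CKL22} derived lower bounds of $1+2/e$ for the discrete problem and $1+1/e$ for the continuous problem from the Johnson Coverage Hypothesis. Approximation schemes exist in fixed dimension \cite{FRS16,CKM16}. They also exist for instances in which $\OPT_{k-1}$ exceeds $\OPT_k$ by a constant factor \cite{ABS10,CS17}, a stability condition going back to Ostrovsky et al.\ \cite{ORSS12}.

\subsection{Our Results}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$ there is a deterministic polynomial-time $(3+\eps)$-approximation for discrete Euclidean \kmeans, and one for continuous Euclidean \kmeans. Both $k$ and $d$ are part of the input.
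\end{theorem}

The degree of the polynomial depends on $\eps$. Most of the work goes into a rounding theorem.

\begin{theorem}\label{thm:round}
For every fixed $0<\eps\le1$ there are an integer $h=O(\eps^{-4}\log(2/\eps))$ and a deterministic polynomial-time algorithm with the following guarantee. Given a discrete Euclidean instance, it finds $T\subseteq\cC$ with $|T|\le k+h$ and $\cost(T)\le(3+\eps)\cdot\LP_k$.
\end{theorem}

We also record what Theorem \ref{thm:main} says about the stable instances of \cite{FKS19}. Here a data point and a candidate count as different objects even if they have the same location.

\begin{definition}[$\alpha$-stability \cite{FKS19}]
A discrete instance is $\alpha$-stable if one set $\cO$ of $k$ centres is the unique optimum whenever each distance between a data point and a candidate is multiplied by its own factor from $[1,\alpha]$.
\end{definition}

\begin{corollary}\label{cor:stable}
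Let $S$ be the output of Theorem \ref{thm:main} on an $\alpha$-stable discrete instance with $\alpha>1$. The data points that $S$ serves by a centre outside $\cO$ account for at most a $\frac{2+\eps}{\alpha^2-1}$ fraction of $\cost(\cO)$.
\end{corollary}

For small $\eps$ this is informative whenever $\alpha>\sqrt3$. It is a partial recovery guarantee: we do not claim to solve such instances exactly.

\medskip
\noindent{\bf Rounding Techniques:}
We use the open-and-discard process of Byrka et al.\ \cite{BGHLWW26}. We also use their idea of analyzing it with a potential that tracks, for each data point, the surviving candidates and a backup centre. Each surviving candidate $i$ has a \emph{neighbourhood}, consisting of one unit of surviving $y$-mass. It is discarded when a member of its neighbourhood is opened. On average, one unit of mass disappears for each centre opened.

The natural neighbourhood of $i$ is the unit of mass nearest to $i$. To see its weakness, let a data point $j$ be served by many candidates at distance $1$, in orthogonal directions. Each such candidate $i$ has a unit of mass within distance $\sqrt2$. But the nearest unit might lie on the ray from $j$ through $i$, at squared distance almost $(1+\sqrt2)^2\approx5.83$ from $j$. If the neighbourhood had its centroid at $i$, its average squared distance from $j$ would be only $1+2=3$.

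A nearby neighbourhood with centroid exactly $i$ need not exist. Instead we minimize the average squared distance from $i$ \emph{plus} the squared distance of the centroid from $i$. Theorem \ref{thm:structure} shows that this choice gives the factor $3$ for all data points at once, including those that have already lost some of their candidates. This is our main contribution.

To control the number of centres, we slightly favour steps that discard more than one unit of mass, and we pay for this with a slightly concave potential. We stop the process early and finish with a rounding in the style of Charikar and Li \cite{CL12}.

\medskip
\noindent{\bf Outline of the paper:}
Section \ref{sec:round} proves Theorem \ref{thm:round}. Section \ref{sec:remove} removes the extra centres and proves Theorem \ref{thm:main} and Corollary \ref{cor:stable}. The only outside results we need are the polynomial-time solvability of linear programs and of convex quadratic programs \cite{KTK80}.

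\section{Rounding With Few Extra Centres}\label{sec:round}

For a vector $v$ and a set of indices $D$, we write $v(D)=\sum_{i\in D}v_i$.

\subsection{A Structural Theorem}

In this subsection, $U\subseteq\RR^d$ is a finite set and $y\in\RR^U_{\ge0}$ satisfies $y(U)\ge1$.

\begin{definition}[Balanced neighbourhood]
For $i\in U$, the balanced neighbourhood $\kappa^i\in\RR^U$ is a minimizer of
\begin{equation}\label{eq:qp}
\sum_{z\in U}\kappa_z\|z-i\|^2+\Big\|\sum_{z\in U}\kappa_z(z-i)\Big\|^2
\qquad\text{subject to}\qquad 0\le\kappa\le y,\quad \kappa(U)=1 .
\end{equation}
\end{definition}

Program \eqref{eq:qp} is a convex quadratic program, so a rational minimizer can be found in polynomial time. It does not refer to any data point.

\begin{theorem}\label{thm:structure}
Let $j\in\RR^d$ and $b\ge0$. Let $x\in\RR^U$ satisfy $0\le x\le y$ and $a:=x(U)\le1$, and put $L=\sum_{i\in U}x_i\,c(i,j)$. Then
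\[
\sum_{i\in U}x_i\sum_{z\in U}\kappa^i_z\cdot\min\{b,\,c(z,j)\}\ \le\ (2+a)L+a(1-a)b .
\]
\end{theorem}

For $a=1$ and large $b$, this says that rerouting $j$ from each of its candidates to that candidate's neighbourhood costs at most $3L$. We first treat a single candidate.

\begin{lemma}\label{lem:exchange}
In the setting of Theorem \ref{thm:structure}, fix $i\in U$. There is a vector $\kappa'$ with $0\le\kappa'\le\kappa^i$ and $\kappa'(U)=a$ such that
\[
\sum_{z}\kappa'_z\,c(z,j)\ \le\ L+\frac12\Big\|(j-i)+\sum_z x_z(z-i)\Big\|^2+\frac{1-a}{2}\sum_z x_z\|z-i\|^2 .
\]
\end{lemma}

\begin{proof}
Translate so that $i=0$. Write $\kappa=\kappa^i$, $m=\sum_z\kappa_z z$ and $s=\sum_z x_z z$. Let $\lambda$ be the total mass of $(x-\kappa)_+$, where the positive part is taken coordinatewise. Then $(\kappa-x)_+$ has total mass $1-a+\lambda$. If $\lambda=0$, take $\kappa'=x$. Otherwise take
\[ \kappa'=x-(x-\kappa)_+ +\frac{\lambda}{1-a+\lambda}\,(\kappa-x)_+ . \]
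Since $x-(x-\kappa)_+=\min\{x,\kappa\}$, we have $0\le\kappa'\le\kappa$ and $\kappa'(U)=a$.

Let $u$ and $v$ be random points of $U$, drawn proportionally to $(x-\kappa)_+$ and $(\kappa-x)_+$ respectively. Let $\bar u,\bar v$ be their means and put $w=\lambda(\bar u-\bar v)$. Expanding the squares gives
\begin{equation}\label{eq:diff}
\sum_z\kappa'_z\,c(z,j)-L=\lambda\big(\mathbf E\|v\|^2-\mathbf E\|u\|^2\big)+2\ip{j}{w}.
\end{equation}

The partial derivative of the objective in \eqref{eq:qp} with respect to $\kappa_z$ is $\|z\|^2+2\ip{m}{z}$. Every possible outcome has $\kappa_u<x_u\le y_u$ and $\kappa_v>0$, so it is feasible to move a little mass from $v$ to $u$. By optimality of $\kappa$,
\[ \|v\|^2+2\ip{m}{v}\le\|u\|^2+2\ip{m}{u}. \]
Taking expectations shows that \eqref{eq:diff} is at most $2\ip{j+m}{w}$.

From $\kappa=x-(x-\kappa)_++(\kappa-x)_+$ we get
\[ m=s-\lambda\bar u+(1-a+\lambda)\bar v=s-w+(1-a)\bar v . \]
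Any two vectors $p,q$ satisfy $2\ip{q}{p-q}\le\frac12\|p\|^2$. Using this twice,
\begin{align*}
2\ip{j+m}{w}&=2\ip{w}{j+s-w}+2(1-a)\lambda\ip{\bar v}{\bar u-\bar v}\\
&\le\frac12\|j+s\|^2+\frac{1-a}{2}\,\lambda\|\bar u\|^2 .
\end{align*}
Finally, $\lambda\|\bar u\|^2\le\lambda\,\mathbf E\|u\|^2\le\sum_z x_z\|z\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
We may assume $a>0$. Let $\nu=\frac1a\sum_i x_i\,i$ and $V=\sum_i x_i\|i-\nu\|^2$. Then
\[ L=V+a\|j-\nu\|^2\qquad\text{and}\qquad\sum_{i,z}x_ix_z\|z-i\|^2=2aV . \]
The vector in Lemma \ref{lem:exchange} is
\[ (j-i)+\sum_z x_z(z-i)=(j-\nu)+(1+a)(\nu-i). \]
Multiply the two error terms of that lemma by $x_i$ and sum over $i$. Since $\sum_i x_i(\nu-i)=0$, the result is
\[
\frac a2\|j-\nu\|^2+\Big(\frac{(1+a)^2}{2}+a(1-a)\Big)V
=\frac a2\|j-\nu\|^2+\Big(2-\frac{(1-a)(3-a)}{2}\Big)V\ \le\ 2L .
\]
For each $i$, bound the minimum in the theorem by $c(z,j)$ on $\kappa'$, and by $b$ on $\kappa^i-\kappa'$, which has mass $1-a$. The total is at most $aL+2L+a(1-a)b$.
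\end{proof}

\subsection{The Algorithm}

Fix an optimal solution $(x,y)$ of \eqref{eq:lp}. If $\LP_k=0$, every data point coincides with a candidate having $y_i=1$, and these candidates form a solution of cost $0$. So assume $\LP_k>0$. We may take $\eps$ to be rational, and we use the constants
\[
K=2500,\qquad \eta=\frac{\eps}{10K},\qquad \tau=\eta^2,\qquad M=\lceil 2/\tau\rceil+1,\qquad \theta=\frac{\tau}{16M}.
\]

A \emph{state} consists of a nonempty set $S\subseteq\cC$ of open centres, a set $U\subseteq\cC$ of surviving candidates, and a counter $t$. A \emph{move} is a pair $(z,D)$ with $z\in U$ and $D\subseteq U$. Applying it adds $z$ to $S$, removes $D$ from $U$, and increases $t$ by one. We do not require $z\in D$ or $z\notin S$. The vectors $x$ and $y$ never change.

For each data point $j$, a state determines
\[
a_j=\sum_{i\in U}x_{ij},\qquad L_j=\sum_{i\in U}x_{ij}\,c(i,j),\qquad b_j=c(S,j).
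\]
Let $q(a)=(1-a)(1+\eta a)$ and define
\[
\phi_j=(3+4\eta)L_j+q(a_j)\,b_j,\qquad \Phi=\sum_{j}\phi_j,\qquad
\Lambda=\sum_j\big(L_j+a_j(1-a_j)^2b_j\big).
\]
Thus $\phi_j$ charges the surviving part of $j$'s assignment about three times its cost, and charges the lost part to the nearest open centre. The quantity $\Lambda$ will bound the loss incurred by stopping early. To keep track of the number of centres as well, let
\[
\Psi=\Phi+\eta\cdot\LP_k\cdot\exp\big(\theta\,(t+y(U)-k)\big).
\]

When $y(U)\ge1$ we build a polynomial-size list of moves, each with a positive \emph{rate}. Compute the balanced neighbourhoods $\kappa^i$ for the restriction of $y$ to $U$, and proceed in three steps.
\begin{enumerate}
\item For $z\in U$ and $\omega\in(0,1]$, let $D(z,\omega)=\{i\in U:\kappa^i_z\ge\omega y_z\}$. For fixed $z$ this takes at most $|U|+1$ values. For each value $D$, list $(z,D)$ with rate $y_z$ times the length of the interval $\{\omega:D(z,\omega)=D\}$.
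\item For each listed move $(z,D)$ with $y(D)>3M$, partition $D$ into parts of $y$-mass between $M$ and $3M$. This is possible because each $y_i\le1$. Replace the move by one move $(z,D')$ for each part $D'$, each having the rate of the original move.
\item Multiply the rate of every move with $y(D)>1$ by $1+\tau$.
\end{enumerate}

\begin{algorithm}[h]
\caption{Rounding with Balanced Neighbourhoods}\label{alg:round}
\begin{algorithmic}
\State let $S$ consist of one arbitrary candidate; $U\gets\{i:y_i>0\}$; $t\gets0$
\While{$y(U)\ge1$ and $\Lambda>2\eta\Phi$}
\State build the list of moves and apply one that minimizes the resulting value of $\Psi$
\EndWhile
\State \Return the extension of $S$ given by Lemma \ref{lem:finish}
\end{algorithmic}
\end{algorithm}

The exponentials need not be evaluated exactly. It suffices that the $t$-th move minimizes $\Psi$ up to an additive error of $2^{-t}\eta\cdot\LP_k$.

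\subsection{Existence of a Good Move}

For a function $f$ of the state, let $\mathcal Df$ denote its \emph{drift}. This is the sum, over all listed moves, of the rate of the move times the change it causes in $f$. We will show that $\mathcal D\Psi\le0$ in every iteration. The list has the following two properties by construction.
\begin{itemize}
\item[(R1)] For each $z\in U$, the moves that open $z$ have total rate at least $y_z$.
\item[(R2)] For all $i,z\in U$, the moves that open $z$ and remove $i$ have total rate between $\kappa^i_z$ and $(1+\tau)\kappa^i_z$.
\end{itemize}

\begin{lemma}\label{lem:cost}
If $y(U)\ge1$, then $\mathcal D\Phi\le-\eta\Lambda+2\eta^2\Phi$.
\end{lemma}

\begin{proof}
Fix $j$ and drop it from the subscripts. Let $g=-q'(a)=1+\eta(2a-1)$, so $0<g\le1+\eta$. A move $(z,D)$ changes $a$ to $a-x(D)$ and $b$ to $b'=\min\{b,c(z,j)\}$. As $q$ is concave, $q(a-x(D))\le q(a)+g\cdot x(D)$. So the move changes $\phi$ by at most
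\[
-(3+4\eta)\sum_{i\in D}x_i\,c(i,j)\ +\ g\cdot x(D)\cdot b'\ -\ q(a)\,(b-b').
\]
We sum the three terms over the moves, weighted by their rates.
\begin{itemize}
\item By (R2), each $i\in U$ is removed at total rate at least $1$. The first term contributes at most $-(3+4\eta)L$.
\item By (R2) and Theorem \ref{thm:structure}, the second term contributes at most $(1+\tau)\,gH$, where $H=(2+a)L+a(1-a)b$.
\item We have $b-b'\ge\max\{0,\,b-c(z,j)\}$, and by (R1) each $z$ is opened at rate at least $y_z\ge x_z$. The third term contributes at most $-q(a)(ab-L)$.
\end{itemize}
Collecting terms,
\[
\mathcal D\phi\ \le\ \big(g(2+a)+q(a)-3-4\eta\big)L+a(1-a)\big(g-1-\eta a\big)b+\tau gH .
\]
Now $g(2+a)+q(a)\le(1+\eta)\big((2+a)+(1-a)\big)=3+3\eta$, and $g-1-\eta a=-\eta(1-a)$. Also $g\le2$ and $H\le\phi$. Therefore
\[ \mathcal D\phi\le-\eta\big(L+a(1-a)^2b\big)+2\tau\phi . \]
Summing over $j$ and using $\tau=\eta^2$ proves the lemma.
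\end{proof}

\begin{lemma}\label{lem:count}
If $y(U)\ge1$, then the drift of $\exp\big(\theta(t+y(U)-k)\big)$ is at most $0$.
\end{lemma}

\begin{proof}
A move $(z,D)$ changes $t+y(U)$ by $\mu=1-y(D)$. Write $r$ for the rate of a move. We must show $\sum r\,(e^{\theta\mu}-1)\le0$.

After Step 1 of the construction,
\[ \sum r\mu=\sum_{z\in U}y_z-\sum_{i\in U}y_i\sum_{z\in U}\kappa^i_z=0 . \]
After Step 2, let $P=\sum_{\mu>0}r\mu$ and $N=\sum_{\mu<0}r|\mu|$. Splitting a move of rate $r$ into $p$ parts increases $\sum r\mu$ by $r(p-1)$. The parts contribute at least $rp(M-1)$ to $N$. Hence
\[ P-N\le\frac{N}{M-1}\le\frac{\tau N}{2}, \]
and in particular $P\le2N$.

Every move now has $-3M\le\mu\le1$. So after Step 3,
\[
\sum r\mu=P-(1+\tau)N\le-\frac{\tau N}{2},\qquad
\sum r\mu^2\le P+3M(1+\tau)N\le8MN .
\]
Since $e^{\xi}\le1+\xi+\xi^2$ for all $\xi\le1$,
\[ \sum r\,(e^{\theta\mu}-1)\le-\frac{\theta\tau N}{2}+8\theta^2MN=0. \qedhere \]
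\end{proof}

\begin{corollary}\label{cor:loop}
Throughout Algorithm \ref{alg:round},
\[ \Phi\le(3+6\eta)\cdot\LP_k\qquad\text{and}\qquad t+y(U)\le k+\theta^{-1}\ln(4/\eta). \]
In particular, the loop runs at most $k+\theta^{-1}\ln(4/\eta)$ times.
\end{corollary}

\begin{proof}
Initially every $a_j$ equals $1$ and $y(U)\le k$, so $\Psi\le(3+5\eta)\LP_k$. In each iteration $\Lambda>2\eta\Phi$, so Lemmas \ref{lem:cost} and \ref{lem:count} give $\mathcal D\Psi\le0$. Hence some listed move does not increase $\Psi$. The evaluation errors add up to at most $\eta\cdot\LP_k$, so at all times $\Psi\le(3+6\eta)\LP_k\le4\,\LP_k$. Both bounds follow because both summands of $\Psi$ are nonnegative.
\end{proof}

\subsection{Finishing the Rounding}

The last step uses the filtering and matching method of \cite{CGTS02,CL12}. It may lose a large constant factor on $\Lambda$, but it must lose nothing on the terms $(1-a_j)b_j$.

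\begin{lemma}\label{lem:finish}
Given any state, we can find in polynomial time a set $T$ with $S\subseteq T\subseteq\cC$ such that
\[ |T|\le|S|+y(U)+2\qquad\text{and}\qquad \cost(T)\le\sum_j(1-a_j)b_j+K\Lambda . \]
If $y(U)<1$, we can instead find such a set with $|T|\le|S|+1$ and $\cost(T)\le\Phi$.
\end{lemma}

\begin{proof}
Suppose first that $y(U)<1$. Add at most one random centre to $S$, choosing $z\in U$ with probability $y_z$. As $x_{zj}\le y_z$, the expected cost of $j$ is at most $L_j+(1-a_j)b_j\le\phi_j$. The best outcome proves the second statement.

For the first statement, call $j$ \emph{active} if $a_j\ge3/4$. A point that is not active pays at most
\[ b_j=(1-a_j)b_j+a_jb_j\le(1-a_j)b_j+16\,a_j(1-a_j)^2b_j , \]
which is within the claimed bound. If no point is active, take $T=S$.

\medskip
\noindent{\bf Representatives.}
For active $j$ let $r_j=2\sqrt{L_j}$. By Markov's inequality, the candidates of $U$ within distance $r_j$ of $j$ have $y$-mass at least $a_j-1/4\ge1/2$. Scan the active points in nondecreasing order of $r_j$. Make $j$ a \emph{representative} if no earlier representative is within distance $2r_j$ of it.

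Every active $j$ then has a representative $p$ with $\|j-p\|\le2r_j$ and $r_p\le r_j$. Distinct representatives satisfy $\|p-p'\|>2\max\{r_p,r_{p'}\}$. Partition $U$ into cells $U_p$ by assigning each candidate to a nearest representative. The cell $U_p$ contains all of $U$ within distance $r_p$ of $p$. Therefore $\pi_p:=\max\{0,1-y(U_p)\}$ is at most $1/2$.

\medskip
\noindent{\bf Choosing the centres.}
Repeatedly match the two closest unmatched representatives until at most one is left. Give each matched $p$ a half-open interval of length $\pi_p$. Lay these intervals end to end on the real line, with partners next to each other. Choose $\omega\in[0,1)$ uniformly, and \emph{drop} $p$ if its interval meets $\omega+\mathbb Z$. For each representative $p$ that is not dropped, add to $S$ a candidate within distance $r_p$ of $p$. This defines $T$.

Each $p$ is dropped with probability at most $\pi_p$. Partners are never both dropped, since their intervals have total length at most $1$. At least $\sum_p\pi_p-3/2$ representatives are dropped. So the number of centres added is at most $\sum_p(1-\pi_p)+3/2\le y(U)+2$.

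\medskip
\noindent{\bf The cost.}
Fix an active $j$ with representative $p$. If $p$ is not dropped, then $c(T,j)\le9r_j^2=36L_j$. This always happens if $p$ is the only representative. Otherwise let $p'$ be the nearest other representative, and let $R=\|p-p'\|$.

Suppose $p$ is dropped, and consider the first matched pair that contains $p$ or $p'$. Its members are at distance at most $R$ from each other, so both are within $2R$ of $p$. One of them, $p''\ne p$, is not dropped, and $r_{p''}<\|p-p''\|/2\le R$. Thus $T$ has a centre within distance $2r_j+3R$ of $j$, which gives $c(T,j)\le8r_j^2+18R^2$. Since also $c(T,j)\le b_j$,
\begin{equation}\label{eq:finish}
\mathbf E\,[c(T,j)]\le36L_j+\pi_p\cdot\min\{b_j,\,18R^2\}.
\end{equation}

Let $\zeta=\sum_{i\in U\setminus U_p}x_{ij}$. Then $y(U_p)\ge a_j-\zeta$, so $\pi_p\le1-a_j+\zeta$. Candidates in $U\setminus U_p$ are at distance at least $R/2$ from $p$. Hence
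\[ \frac{\zeta R^2}{4}\le\sum_{i\in U}x_{ij}\|i-p\|^2\le2L_j+2\|j-p\|^2\le34L_j . \]
So \eqref{eq:finish} is at most $(1-a_j)b_j+(36+18\cdot136)L_j\le(1-a_j)b_j+KL_j$.

Only polynomially many sets $T$ arise as $\omega$ varies, and we return the cheapest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Run Algorithm \ref{alg:round}, using the second part of Lemma \ref{lem:finish} if the loop ends with $y(U)<1$ and the first part otherwise. By Corollary \ref{cor:loop} this takes polynomial time. Since $|S|\le t+1$, the output satisfies
\[ |T|\le t+y(U)+3\le k+3+\theta^{-1}\ln(4/\eta). \]
As $\theta^{-1}=O(\eps^{-4})$, this gives the bound on $h$.

If the loop ends with $y(U)<1$, then $\cost(T)\le\Phi$. Otherwise $\Lambda\le2\eta\Phi$, and so $\cost(T)\le(1+2K\eta)\Phi$. In both cases,
\[ \cost(T)\le(1+2K\eta)(3+6\eta)\,\LP_k\le(3+10K\eta)\,\LP_k=(3+\eps)\,\LP_k. \qedhere \]
\end{proof}

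\section{Removing the Extra Centres Using Stability}\label{sec:remove}

Li and Svensson \cite{LS16} showed that a constant number of extra centres can be removed from a \kmed solution at little cost. We follow the route through stability used in \cite{CGLSS25}. If giving up $h$ centres barely changes the optimum, we apply Theorem \ref{thm:round} with $k-h$ centres. If not, the instance is stable in the sense of \cite{ORSS12,ABS10} for a number of centres close to $k$. Such instances are known to admit approximation schemes \cite{ABS10,CS17}. We need only a weaker statement, which we prove for completeness.

\begin{lemma}\label{lem:stable}
Fix $h\ge 1$ and $\delta>0$. Suppose $\ell\ge2$ and $\OPT_{\ell-1}>(1+\delta)\OPT_\ell$. Given $T\subseteq\cC$ with $|T|\le\ell+h$ and $\cost(T)\le4\,\OPT_\ell$, we can find in polynomial time a set of at most $\ell$ centres with cost at most $\frac94\OPT_\ell$.
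\end{lemma}

\begin{proof}
Let $\gamma=\delta/800$. Try every nonempty set of at most $\ell$ candidates that can be obtained from $T$ by adding at most $5/\gamma$ candidates and deleting at most $h+5/\gamma$. For each such set, assign every data point to a nearest centre, and then replace each centre by the best candidate for the points assigned to it. Return the cheapest result.

Let $\cO$ be an optimal solution with at most $\ell$ centres. By the hypothesis, $|\cO|=\ell$. For $o\in\cO$, let $\cX_o$ be its cluster and let $R_o$ be the distance from $o$ to the nearest other centre of $\cO$. Call $o$ \emph{light} if
\[ \sum_{j\in\cX_o}\big(c(o,j)+c(T,j)\big)\le\gamma\cdot\OPT_\ell . \]
At most $5/\gamma$ centres are not light.

Let $o$ be light. Deleting $o$ from $\cO$ raises the cost by at most $\sum_{j\in\cX_o}c(o,j)+2|\cX_o|R_o^2$. By the hypothesis it raises the cost by more than $\delta\cdot\OPT_\ell$. So $|\cX_o|R_o^2>\frac\delta4\OPT_\ell$, and in particular $\cX_o\neq\emptyset$. Summing $c(T,o)\le2c(o,j)+2c(T,j)$ over $j\in\cX_o$ gives
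\[ |\cX_o|\cdot c(T,o)\le2\gamma\cdot\OPT_\ell\le\frac{|\cX_o|R_o^2}{100}. \]
Hence some $t_o\in T$ has $\|t_o-o\|\le R_o/10$.

For $o$ not light, put $t_o=o$. The points $t_o$, $o\in\cO$, are distinct, and at least $\ell-5/\gamma$ of them lie in $T$. So $\{t_o:o\in\cO\}$ is one of the sets tried. Suppose this set assigns $j\in\cX_o$ to $t_{o'}$ with $o'\ne o$. Since $R_o,R_{o'}\le\|o-o'\|$,
\[ \|j-o'\|\le\|j-o\|+\frac{R_o+R_{o'}}{10}\le\|j-o\|+\frac{\|j-o\|+\|j-o'\|}{5}. \]
Thus $\|j-o'\|\le\frac32\|j-o\|$. Serving the points assigned to each $t_{o'}$ by $o'$ therefore costs at most $\frac94\OPT_\ell$ in total. Choosing the best candidate for each group is no worse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with the discrete problem. Let $\eps\le1$, let $h\ge 1$ be as in Theorem \ref{thm:round}, and let $\delta=\eps/(2h)$, so that $(1+\delta)^h\le1+\eps$. If $k\le h$, try all solutions. Otherwise, for each $\ell\in\{k-h,\dots,k\}$, let $T_\ell$ be the output of Theorem \ref{thm:round} with $\ell$ in place of $k$. For each $\ell>k-h$, run the procedure of Lemma \ref{lem:stable} on $T_\ell$. Return the cheapest among these solutions and $T_{k-h}$. Each of them has at most $k$ centres.

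\medskip
\noindent{\bf Case 1:} $\OPT_{\ell-1}\le(1+\delta)\OPT_\ell$ for all $k-h<\ell\le k$. Then
\[ \cost(T_{k-h})\le(3+\eps)\OPT_{k-h}\le(3+\eps)(1+\eps)\OPT_k . \]

\noindent{\bf Case 2:} The inequality fails for some $\ell$ in this range. Take the largest such $\ell$. Then $\OPT_\ell\le(1+\eps)\OPT_k$, and Lemma \ref{lem:stable} gives a solution of cost at most $\frac94(1+\eps)\OPT_k$.

\medskip
In both cases the ratio is at most $3+5\eps$, and rescaling $\eps$ finishes the discrete problem.

For the continuous problem we use the sampling argument of Inaba, Katoh, and Imai \cite{IKI94}. Let $m=\lceil1/\eps\rceil$, and let $\cC$ be the set of means of $m$-tuples of data points, so $|\cC|\le|\cX|^m$. Consider an optimal cluster $Y$ with centroid $\nu$. Let $z$ be the mean of $m$ independent uniform samples from $Y$. Then
\[ \mathbf E\sum_{j\in Y}\|j-z\|^2=\sum_{j\in Y}\|j-\nu\|^2+|Y|\cdot\mathbf E\|z-\nu\|^2=\Big(1+\frac1m\Big)\sum_{j\in Y}\|j-\nu\|^2 . \]
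So restricting the centres to $\cC$ raises the optimum by a factor of at most $1+\eps$. Apply the discrete algorithm and rescale $\eps$ once more.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stable}]
We use the perturbation from \cite{FKS19}. Let $\sigma(j)\in S$ be the centre serving $j$, and let $B=\{j:\sigma(j)\notin\cO\}$. For each $j$, multiply its distance to every candidate other than $\sigma(j)$ by $\alpha$. This leaves the cost of $S$ unchanged. The perturbed cost of $\cO$ is
\[ \alpha^2\sum_{j\in B}c(\cO,j)+\sum_{j\notin B}\min\{\alpha^2c(\cO,j),\,c(S,j)\}\ \ge\ \cost(\cO)+(\alpha^2-1)\sum_{j\in B}c(\cO,j), \]
because $c(S,j)\ge c(\cO,j)$ for $j\notin B$. By stability, this perturbed cost is at most $\cost(S)\le(3+\eps)\cost(\cO)$. Rearranging proves the corollary.
\end{proof}

\section{Conclusion}

We gave a deterministic $(3+\eps)$-approximation for Euclidean \kmeans in arbitrary dimension. In the discrete algorithm, Euclidean geometry enters only through Theorem \ref{thm:structure}. We do not know whether the factor $3$ is tight for this rounding, and a gap remains to the conditional lower bounds of \cite{CKL22}.

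The exact problem studied in \cite{FKS19} is not settled here. Can $\alpha$-stable Euclidean instances be solved optimally in polynomial time for every $\alpha>\sqrt3$, in every dimension?

\begin{thebibliography}{99}

\bibitem{ANSW17}
S.~Ahmadian, A.~Norouzi-Fard, O.~Svensson, and J.~Ward.
Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms.
In \emph{FOCS}, 2017.

\bibitem{ACCGGLSW26}
A.~Anand, M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, A.~Sharma, and E.~van Wijland.
Spectral dual fitting for $k$-means.
arXiv:2607.14654, 2026.

\bibitem{ABS10}
P.~Awasthi, A.~Blum, and O.~Sheffet.
Stability yields a PTAS for $k$-median and $k$-means clustering.
In \emph{FOCS}, 2010.

\bibitem{ABS12}
P.~Awasthi, A.~Blum, and O.~Sheffet.
Center-based clustering under perturbation stability.
\emph{Information Processing Letters}, 112:49--54, 2012.

\bibitem{ACKS15}
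P.~Awasthi, M.~Charikar, R.~Krishnaswamy, and A.~K. Sinop.
The hardness of approximation of Euclidean $k$-means.
In \emph{SoCG}, 2015.

\bibitem{BL12}
Y.~Bilu and N.~Linial.
Are stable instances easy?
\emph{Combinatorics, Probability and Computing}, 21(5):643--660, 2012.

\bibitem{BGHLWW26}
J.~Byrka, Y.~Guo, Y.~Hu, S.~Li, C.~Wan, and Z.~Wang.
$k$-Clustering via iterative randomized rounding.
arXiv:2604.06046, 2026.

\bibitem{BGHLSVWW26}
J.~Byrka, Y.~Guo, Y.~S. Hu, S.~Li, Y.~Shin, P.~Vajanopath, C.~Wan, and Z.~Wang.
Iterative randomized rounding for $k$-median in general and Euclidean metrics.
arXiv:2610.31229, 2026.

\bibitem{CCGGLW25}
M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, and E.~van Wijland.
An improved greedy approximation for (metric) $k$-means.
arXiv:2605.29165, 2026.

\bibitem{CGTS02}
M.~Charikar, S.~Guha, \'E.~Tardos, and D.~B. Shmoys.
A constant-factor approximation algorithm for the $k$-median problem.
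\emph{Journal of Computer and System Sciences}, 65(1):129--149, 2002.

\bibitem{CL12}
M.~Charikar and S.~Li.
A dependent LP-rounding approach for the $k$-median problem.
In \emph{ICALP}, 2012.

\bibitem{CEMN22}
V.~Cohen-Addad, H.~Esfandiari, V.~Mirrokni, and S.~Narayanan.
Improved approximations for Euclidean $k$-means and $k$-median, via nested quasi-independent sets.
In \emph{STOC}, 2022.

\bibitem{CGLSS25}
V.~Cohen-Addad, F.~Grandoni, E.~Lee, C.~Schwiegelshohn, and O.~Svensson.
A $(2+\varepsilon)$-approximation algorithm for metric $k$-median.
In \emph{STOC}, 2025.

\bibitem{CKL22}
V.~Cohen-Addad, Karthik C.~S., and E.~Lee.
Johnson coverage hypothesis: Inapproximability of $k$-means and $k$-median in $\ell_p$-metrics.
In \emph{SODA}, 2022.

\bibitem{CKM16}
V.~Cohen-Addad, P.~N. Klein, and C.~Mathieu.
Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics.
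In \emph{FOCS}, 2016.

\bibitem{CS17}
V.~Cohen-Addad and C.~Schwiegelshohn.
On the local structure of stable clustering instances.
In \emph{FOCS}, 2017.

\bibitem{FKS19}
Z.~Friggstad, K.~Khodamoradi, and M.~R. Salavatipour.
Exact algorithms and lower bounds for stable instances of Euclidean $k$-means.
In \emph{SODA}, 2019. arXiv:1807.05443.

\bibitem{FRS16}
Z.~Friggstad, M.~Rezapour, and M.~R. Salavatipour.
Local search yields a PTAS for $k$-means in doubling metrics.
In \emph{FOCS}, 2016.

\bibitem{GORSV22}
F.~Grandoni, R.~Ostrovsky, Y.~Rabani, L.~J. Schulman, and R.~Venkat.
A refined approximation for Euclidean $k$-means.
\emph{Information Processing Letters}, 176, 2022.

\bibitem{IKI94}
M.~Inaba, N.~Katoh, and H.~Imai.
Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering.
In \emph{SoCG}, 1994.

\bibitem{KMNPSW04}
T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu.
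A local search approximation algorithm for $k$-means clustering.
\emph{Computational Geometry}, 28:89--112, 2004.

\bibitem{KTK80}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan.
The polynomial solvability of convex quadratic programming.
\emph{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.

\bibitem{LS16}
S.~Li and O.~Svensson.
Approximating $k$-median via pseudo-approximation.
\emph{SIAM Journal on Computing}, 45(2):530--547, 2016.

\bibitem{OAI26}
OpenAI.
The approximation threshold for metric $k$-median.
Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{ORSS12}
R.~Ostrovsky, Y.~Rabani, L.~J. Schulman, and C.~Swamy.
The effectiveness of Lloyd-type methods for the $k$-means problem.
\emph{Journal of the ACM}, 59(6), 2012.

\end{thebibliography}

\end{document}
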